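\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,hyperref}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\title[Small divisors and the selection of Mather measures]{Ergodic N-player games: small divisors and the selection of Mather measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the mean field limit of Nash equilibria in mixed strategies for deterministic ergodic $N$-player games. We give an explicit monotone game on $\T^3$, with rational trigonometric data depending on an irrational frequency $\alpha\in(0,1)$, whose limit undergoes a sharp arithmetic transition. If the exponential rate of rational approximation of $\alpha$ is below $(1+\alpha)\log 2$, all equilibria converge to the same mean field equilibrium. If it is above, every sequence of equilibria accumulates at the whole segment of mean field equilibria. For a companion game on $\T^2$ with a unique mean field equilibrium, the worst rate of convergence of symmetric equilibria is exactly $1/\log N$. With real-analytic data the convergence can be arbitrarily slow.
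\end{abstract}

\maketitle

\section{Introduction}

Mean field games (MFG) were proposed in \cite{LL,HMC} as a model for differential games played by a large population. The model is justified when the Nash equilibria of the $N$-player game approach solutions of the MFG system as $N\to\infty$. For results of this type we refer to \cite{CDLL,FS} in finite horizon, and to \cite{Fe,ABC,TZ} for ergodic costs. When the system has several solutions, one also wants to know which of them the finite games choose. This has been determined for some finite horizon models \cite{CDFP,DF}, and certain solutions may never be chosen \cite{NST}.

For first-order games with ergodic cost, Mendico \cite{Me} introduced Nash equilibria in mixed strategies, in which each player uses a Mather measure of his own averaged cost. He proved that such equilibria exist and, by a compactness argument, that the symmetric ones approach solutions of
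\begin{equation}\label{eq:MFG}
\begin{cases}
\lambda+H(x,Du)=F(x,m), & x\in\T^d,\\
\operatorname{div}\big(m\,D_pH(x,Du)\big)=0, & x\in\T^d.
\end{cases}
\end{equation}
Compactness gives convergence along subsequences, with no rate. In \cite[Section 7]{Me} he raises the selection problem: what more can be said of the limit than that it solves \eqref{eq:MFG}? He points to the vanishing discount problem \cite{DFIZ,GMT} as a possible model for the answer.

In this work we show that in general nothing more can be said, even for real-analytic data and a monotone coupling, and that the existence of the limit can depend on arithmetic. For $x=(\theta,y)\in\T^2\times\T$ we consider
\begin{align*}
L(x,v)&=\tfrac12(1+5\sin^2\pi y)\,|v_\theta-(\alpha,1)|^2+\tfrac12v_y^2+\tfrac{\pi^2}{2}\sin^2 2\pi y,\\
F(x,m)&=h(x)\Big(\int h\,dm+\frac18\Big(\int h\,dm\Big)^2\Big),\\
h(x)&=\operatorname{Re}\frac{1+\sin^2\pi y}{(2e^{-2\pi \mathrm i\theta_1}-1)(2e^{2\pi \mathrm i\theta_2}-1)},
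\end{align*}
where $\alpha\in(0,1)$ is irrational. The measures $m$ solving \eqref{eq:MFG} are the convex combinations of the Lebesgue measures on the tori $\{y=0\}$ and $\{y=\frac12\}$. They do not depend on $\alpha$. Let $\|\cdot\|$ be the distance to $\Z$ and set
\[
\beta(\alpha)=\limsup_{q\to\infty}\frac1q\log\frac1{\|q\alpha\|}.
\]
Our main result (Theorem \ref{thm:main} and Corollary \ref{cor:threshold}) concerns the average of the players' strategies along an arbitrary sequence of equilibria, symmetric or not.
\begin{itemize}
\item If $\beta(\alpha)<(1+\alpha)\log2$, it converges to the solution carried by $\{y=0\}$.
\item If $\beta(\alpha)>(1+\alpha)\log2$, every point of the segment of solutions is one of its limit points.
\end{itemize}
So selection holds for almost every $\alpha$ and fails for Baire generic $\alpha$. In the second case the value functions of symmetric equilibria diverge too, and every solution $(\lambda,u,m)$ of \eqref{eq:MFG} is reached along a subsequence.

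The same mechanism limits the speed of convergence when \eqref{eq:MFG} has only one solution. For the restriction of the game to $\{y=0\}$, symmetric equilibria converge at rate $O(1/\log N)$ for every irrational $\alpha$, and this is optimal for generic $\alpha$. If $h$ is allowed to be real-analytic, there is no rate at all (Theorem \ref{thm:rate}). Both phenomena need the players to move: for reversible analytic Lagrangians, with couplings that are polynomial in finitely many analytic moments, some sequence of equilibria always converges at a power rate (Proposition \ref{prop:rev}).

Let us compare with earlier counterexamples. In \cite{CR,TZ}, equilibria of ergodic games have limits which are not mean field equilibria, owing to punishments or to non-stationary play. Here the strategies are stationary and all limit points solve \eqref{eq:MFG}. Divergence in selection problems is known for the vanishing discount limit with a non-convex Hamiltonian \cite{Zi}, and for the vanishing viscosity limit, by an example of Liu, Tran and Yu which is recalled and adapted in \cite[Section 4.2]{MNT}. We use the same general scheme of two regions that are optimal in turn. In those examples the oscillation is written into data of finite smoothness, whereas here it is produced by small divisors. The stability of Mather measures on Diophantine tori is studied in \cite{SZZ}. That paper and \cite{GS} obtain lower bounds by passing to nearby rational frequencies. We borrow this idea, but their perturbation is designed anew at each scale, while ours is a multiple of one fixed function, with a coefficient set by the equilibrium. Finally, the form of our threshold, which compares $\beta(\alpha)$ with a rate of exponential decay, is familiar from the almost Mathieu operator \cite{AYZ}.

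Here is the plan of the paper. Section \ref{sec:KAM} collects the facts from weak KAM theory that we use. In Section \ref{sec:game} we define the games. In Section \ref{sec:Mather} we compute how the Mather measures respond to a small potential. Section \ref{sec:limit} contains the main result and Section \ref{sec:rate} deals with rates. We list some open questions in Section \ref{sec:future}, and treat the reversible case in the appendix.

\section{Known facts on weak KAM theory}\label{sec:KAM}

Let $\T^d=\R^d/\Z^d$, let $L$ be a Tonelli Lagrangian on $\T^d\times\R^d$ and let $H$ be its Hamiltonian. We write $\pi_1$ for the projection onto $\T^d$ and $d_1$ for the Kantorovich--Rubinstein distance. Convergence of measures means weak convergence.

\begin{definition}[Closed measures]
A probability measure $\mu$ on $\T^d\times\R^d$ is closed if $\int|v|\,d\mu<\infty$ and $\int v\cdot D\psi(x)\,d\mu=0$ for all $\psi\in C^1(\T^d)$.
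\end{definition}

The critical value $c(H)$ is the only constant for which $H(x,Du)=c(H)$ has a viscosity solution. The subsolutions of this equation are the Lipschitz functions with $H(x,Du)\le c(H)$ almost everywhere, and the minimum of two solutions is a solution. The Mather set is the closure of the union of the supports of the Mather measures, and $\M$ denotes its projection on $\T^d$. For the following facts see \cite{Ma}, \cite[Section 4.12]{Fa} and \cite{FaS}.

\begin{itemize}
\item[\bf(W1)] The minimum of $\int L\,d\mu$ over closed measures is $-c(H)$, and the minimizers are exactly the Mather measures.
\item[\bf(W2)] If $U$ is a subsolution and $(x,v)$ is in the Mather set, then $U$ is differentiable at $x$ and $DU(x)=D_vL(x,v)$.
\item[\bf(W3)] If $u$ is a solution and $U$ is a subsolution, then $u-U$ attains its minimum at a point of $\M$. In particular, two solutions which agree on $\M$ are equal.
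\item[\bf(W4)] If $x_0\in\M$, then the largest subsolution vanishing at $x_0$ is a solution.
\end{itemize}

Property {\bf(W3)} is often stated for two solutions, and the proof is the same. Indeed, $u-U$ is nondecreasing along the calibrated curves of $u$, and the backward limit set of such a curve carries a Mather measure.

\section{The N-player game in mixed strategies}\label{sec:game}

\subsection{Nash equilibria}
Let $N\ge2$, and put $n=N-1$ throughout. Given a coupling $F(x,m)$ and probability measures $\mu^1,\dots,\mu^N$ on $\T^d\times\R^d$, player $i$ faces the potential
\[
V^i(x)=\int_{\T^{dn}}F\Big(x,\frac1n\sum_{l\ne i}\delta_{x_l}\Big)\prod_{l\neq i}(\pi_1\sharp\mu^l)(dx_l).
\]

\begin{definition}[Nash equilibria in mixed strategies \cite{Me}]
We call $(\mu^i)_{i=1}^N$ a Nash equilibrium if each $\mu^i$ is a Mather measure of $L+V^i$. Its average is $\overline\mu^N=\frac1N\sum_i\mu^i$. The equilibrium is symmetric if all the $\mu^i$ coincide.
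\end{definition}

For the smooth data considered here, Kakutani's theorem gives a symmetric equilibrium for every $N$ \cite[Theorem 5.2 and Proposition 6.1]{Me}. A \emph{value function} of a symmetric equilibrium is a viscosity solution of
\[
\lambda^N+H(x,Du^N)=V^1(x),\qquad u^N(0)=0,
\]
where $\lambda^N$ is the minimal action of $L+V^1$.

As in \cite{Ca,Me}, a \emph{solution of \eqref{eq:MFG}} is a triple $(\lambda,u,\mu)$ such that, with $m=\pi_1\sharp\mu$, the function $u$ solves the first equation in the viscosity sense and $\mu$ is a Mather measure of $L+F(\cdot,m)$. The second equation then follows from {\bf(W2)}. We normalize $u(0)=0$.

\subsection{The model}
Fix an irrational $\alpha\in(0,1)$, set $\omega=(\alpha,1)$, and take a sequence $(a_j)_{j\ge2}$ such that
\begin{itemize}
\item[\bf(A)] $a_2=\frac14$ and $0<a_{j+1}\le a_j/2$ for all $j$.
\end{itemize}
Define
\[
g(\theta)=\sum_{p,q\ge1}a_{p+q}\cos2\pi(q\theta_1-p\theta_2),\qquad
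b(y)=\sin^2\pi y,\qquad \Phi(r)=r+\frac{r^2}8 .
\]
The function $g$ is real-analytic with zero mean, $|g|\le1$, and $\sigma^2:=\int g^2\,d\theta\ge\frac1{32}$. We consider two games, both with the coupling
\[
F(x,m)=h(x)\,\Phi\Big(\int h\,dm\Big).
\]
\begin{itemize}
\item[\bf(G2)] On $\T^2$: \ $L=\frac12|v-\omega|^2$ and $h=g$.
\item[\bf(G3)] On $\T^2\times\T$: \ $L=\frac12(1+5b(y))|v_\theta-\omega|^2+\frac12v_y^2+\frac12b'(y)^2$ and $h=(1+b(y))g(\theta)$.
\end{itemize}
The game of the introduction is {\bf(G3)} with $a_j=2^{-j}$. In both games $L+1$ satisfies the standing assumptions of \cite{Me}. Since $|h|\le2$ and $\frac12\le\Phi'\le\frac32$ on $[-2,2]$, the coupling derives from a convex potential, and it is monotone in the strengthened sense used in \cite{Ca}:
\[
\int\big(F(x,m)-F(x,m')\big)\,d(m-m')\ge\tfrac16\|F(\cdot,m)-F(\cdot,m')\|_\infty^2 .
\]
We shall use two arithmetic conditions:
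\begin{itemize}
\item[\bf(D)] $\displaystyle\sum_{p,q\ge1}\frac{(p+q)\,a_{p+q}}{|q\alpha-p|}<\infty$;
\item[\bf(R)] $\displaystyle\inf_{p,q\ge1}\frac{|q\alpha-p|}{a_{p+q}}=0$.
\end{itemize}
For each $\eps>0$, the set where the infimum in {\bf(R)} is less than $\eps$ is open and contains the rationals of $(0,1)$. Hence {\bf(R)} holds for a residual set of irrational $\alpha$.

\subsection{Heuristic motivation}
{\it This paragraph is not used in the proofs.} The coupling vanishes at every solution of \eqref{eq:MFG}. With $N$ players, the fluctuations of the empirical measure leave a potential $\eta h$ with $\eta=O(1/N)$. In {\bf(G3)} this potential is twice as large on $\{y=\frac12\}$ as on $\{y=0\}$, but steering there is six times as expensive. If a player has to steer in order to profit from the potential, his gain is quadratic in $\eta$, and $\{y=0\}$ is better because $2^2/6<1$. Near a strong resonance he can follow a favourable closed orbit almost for free. His gain is then linear in $\eta$, and $\{y=\frac12\}$ is better. Under {\bf(R)} both regimes occur at arbitrarily small scales.

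\section{From small divisors to Mather measures}\label{sec:Mather}

\subsection{One torus}
For closed measures on $\T^2\times\R^2$ set
\[
A_\eta(\mu)=\int\Big(\frac12|v-\omega|^2+\eta g(\theta)\Big)d\mu,\qquad \Gamma(\eta)=-\min_\mu A_\eta(\mu).
\]
The measure $\nu=d\theta\otimes\delta_\omega$ is closed and $A_\eta(\nu)=0$. So the convex function $\Gamma$ satisfies $\Gamma\ge0=\Gamma(0)$. If $\mu$ minimizes $A_\eta$ and $r=\int g\,d\mu$, then
\begin{equation}\label{eq:basic}
-r\in\partial\Gamma(\eta),\qquad \frac12\int|v-\omega|^2d\mu+\Gamma(\eta)=-\eta r .
\end{equation}
Testing closedness with $e^{-2\pi\mathrm i k\cdot\theta}$, we see that $m=\pi_1\sharp\mu$ satisfies
\begin{equation}\label{eq:fourier}
|k\cdot\omega|\,|\widehat m(k)|\le|k|\Big(\int|v-\omega|^2d\mu\Big)^{1/2},\qquad k\in\Z^2 .
\end{equation}

We write $\partial_e=e\cdot D$ for $e\in\R^2$. If $\rho$ is an invariant probability measure of the linear flow with velocity $e$, and $\xi:\T^2\to\R^2$ is smooth, then
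\begin{equation}\label{eq:test}
\text{the image of $\rho$ under }\ \theta\mapsto\big(\theta+\xi(\theta),\,e+\partial_e\xi(\theta)\big)\ \text{ is closed,}
\end{equation}
because $\int\partial_e[\psi(\theta+\xi(\theta))]\,d\rho=0$ for all $\psi\in C^1$. These will be our test measures.

\begin{lemma}\label{lem:soft}
The only minimizer of $A_0$ is $\nu$. As $\eta\to0$, the minimizers of $A_\eta$ converge to $\nu$, and the viscosity solutions of
\begin{equation}\label{eq:cell}
\tfrac12|D\varphi|^2+\partial_\omega\varphi-\eta g=\Gamma(\eta),\qquad\varphi(0)=0,
\end{equation}
converge uniformly to $0$. For $\eta=0$ the only solution is $0$.
\end{lemma}

\begin{proof}
By \eqref{eq:basic}, minimizers satisfy $\int|v-\omega|^2d\mu\le2|\eta|$. Since $\alpha$ is irrational, the claims on measures follow from \eqref{eq:fourier}. For $\eta=0$, integrating \eqref{eq:cell} over $\T^2$ gives $D\varphi=0$. For $|\eta|\le1$ the solutions are equi-Lipschitz, and we conclude by stability.
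\end{proof}

\begin{proposition}\label{prop:D}
Assume {\bf(D)}. Then $\Gamma(\eta)=\chi\eta^2+o(\eta^2)$ as $\eta\to0$, for some $\chi>0$.
\end{proposition}

\begin{proof}
By {\bf(D)}, termwise integration gives $w\in C^1(\T^2)$ with $\partial_\omega w=g$. Put $\chi=\frac12\int|Dw|^2d\theta>0$. For closed $\mu$ we have $\int g\,d\mu=-\int(v-\omega)\cdot Dw\,d\mu$. Completing the square,
\[
A_\eta(\mu)\ge-\frac{\eta^2}{2}\int|Dw|^2d\mu .
\]
Applied to minimizers, this and Lemma \ref{lem:soft} give $\Gamma(\eta)\le(\chi+o(1))\eta^2$.

Conversely, let $w_K$ be the part of the Fourier series of $w$ with $|k|\le K$, and let $\xi$ be a trigonometric polynomial with $\partial_\omega\xi=Dw_K$. Apply \eqref{eq:test} to $d\theta$, $\omega$ and $\eta\xi$. Since $\int Dg\cdot\xi\,d\theta=-\int Dw\cdot Dw_K\,d\theta$, the resulting measure has action
\[
\frac{\eta^2}2\int|Dw_K|^2d\theta+\eta\int g(\theta+\eta\xi)\,d\theta=-\frac{\eta^2}2\int|Dw_K|^2d\theta+O_K(|\eta|^3).
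\]
Let $\eta\to0$ and then $K\to\infty$.
\end{proof}

Assume now {\bf(R)}. Dividing $p$ and $q$ by a common factor does not increase $|q\alpha-p|/a_{p+q}$. So we can fix a sequence of coprime pairs $1\le p<q$, with $q\to\infty$, such that
\begin{equation}\label{eq:res}
c_q:=a_{p+q}\le2^{-q},\qquad \eps_q:=\frac{|q\alpha-p|}{c_q}\to0 .
\end{equation}
Set $k_q=(q,-p)$. Limits in $q$ are taken along this sequence, and $C$ denotes constants independent of $q$. The next result identifies a scale at which the linear and the quadratic gains are comparable.

\begin{proposition}\label{prop:R}
Assume {\bf(R)}. There are numbers $\chi_q\in[\frac1{32},Cq^2]$ with the following property. Fix $K>0$, let $|\eta|\le Kc_q$ and put $\tau=\chi_q\eta/c_q$. Then, uniformly in $\eta$ and in the closed measure $\mu$,
\begin{align}
\frac{\chi_q}{c_q^2}A_\eta(\mu)&\ge\tau\int\cos(2\pi k_q\cdot\theta)\,d\mu-\tau^2-o(1+\tau^2),\label{eq:lower}\\
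\frac{\chi_q}{c_q^2}\Gamma(\eta)&=|\tau|+\tau^2+o(1+\tau^2).\label{eq:scaling}
\end{align}
\end{proposition}

\begin{proof}
We drop the index $q$ from $c_q$, $\eps_q$ and $\chi_q$.

\emph{Step 1: averaging.} Let $e=(p/q,1)$. If $k\in\Z k_q$ then $k\cdot e=0$, and for all other $k\in\Z^2$ we have $|k\cdot e|\ge1/q$. For smooth $\psi$, let $\overline\psi$ be the part of its Fourier series with $k\in\Z k_q$. This is the average of $\psi$ along the closed orbits of the flow with velocity $e$. Let $S\psi$ be defined by $\partial_eS\psi=\psi-\overline\psi$ and $\overline{S\psi}=0$. Set
\[
w=Sg,\qquad \xi=S(Dw),\qquad f=\tfrac12|Dw|^2,\qquad\chi=\int f\,d\theta .
\]
Note that $\partial_e\xi=Dw$. Write $|k|_1=|k_1|+|k_2|$. Since $|\widehat g(k)|\le2^{-|k|_1}$, we have $|\widehat{Dw}(k)|\le Cq(3/5)^{|k|_1}$ and, by convolution, $|\widehat f(k)|\le Cq^2(2/3)^{|k|_1}$. Therefore
\begin{equation}\label{eq:bounds}
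\begin{gathered}
\|Dw\|_\infty\le Cq,\qquad\|\xi\|_\infty\le Cq^2,\qquad\|DSf\|_\infty\le Cq^3,\\
\|\overline f-\chi\|_\infty\le Cq^2(2/3)^q .
\end{gathered}
\end{equation}
In particular $\chi\le Cq^2$. The modes $\pm(1,-1)$ alone contribute $\frac1{32}(1-p/q)^{-2}$ to $\chi$, so $\chi\ge\frac1{32}$. Finally, by {\bf(A)},
\begin{equation}\label{eq:gbar}
\overline g=\sum_{j\ge1}a_{j(p+q)}\cos(2\pi jk_q\cdot\theta)=c\cos(2\pi k_q\cdot\theta)+o(c).
\end{equation}

\emph{Step 2: lower bound for the action.} Let $\mu$ be closed and put $\zeta=v-e$. Testing closedness with $w$ and with $Sf$ gives
\[
\int(g-\overline g+\zeta\cdot Dw)\,d\mu=0,\qquad\int(f-\overline f+\zeta\cdot DSf)\,d\mu=0 .
\]
Hence, for $|\eta|\le2Kc$,
\begin{align*}
\int\big(\tfrac12|\zeta|^2+\eta g\big)d\mu
&=\int\Big(\tfrac12|\zeta|^2-\zeta\cdot(\eta Dw-\eta^2DSf)+\eta\overline g+\eta^2(f-\overline f)\Big)d\mu\\
&\ge\int\Big(\eta\overline g-\eta^2\overline f+\eta^3Dw\cdot DSf-\tfrac12\eta^4|DSf|^2\Big)d\mu\\
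&\ge\eta\int\overline g\,d\mu-(\chi+o(1))\eta^2 .
\end{align*}
The second line is obtained by minimizing in $\zeta$. The third uses \eqref{eq:bounds} and $c\le2^{-q}$. To return from $e$ to $\omega$ we use
\begin{equation}\label{eq:young}
(1-\eps)|\zeta|^2-\frac{|\omega-e|^2}{\eps}\le|v-\omega|^2\le(1+\eps)|\zeta|^2+\frac{2|\omega-e|^2}\eps ,
\end{equation}
valid for $0<\eps<1$. Here $|\omega-e|^2/\eps=\eps c^2/q^2=o(c^2/\chi)$. Applying the previous estimate with $\eta/(1-\eps)$ in place of $\eta$, we get for $|\eta|\le Kc$
\[
A_\eta(\mu)\ge\eta\int\overline g\,d\mu-(1+o(1))\chi\eta^2-o(c^2/\chi).
\]
With \eqref{eq:gbar}, this proves \eqref{eq:lower} and the inequality $\le$ in \eqref{eq:scaling}.

\emph{Step 3: upper bound for the action.} Choose an orbit of the flow with velocity $e$ on which $\eta\cos(2\pi k_q\cdot\theta)=-|\eta|$, and let $\rho$ be its invariant probability measure. By Step 1,
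\[
\eta\int g\,d\rho=-(1+o(1))c|\eta|,\qquad\int f\,d\rho=\chi+o(1),\qquad\int\xi\,d\rho=0 .
\]
We have $Dg=D\overline g+\partial_eDw$, and $D\overline g$ is constant on the orbit. Integrating by parts along the orbit,
\[
\int Dg\cdot\xi\,d\rho=-\int Dw\cdot\partial_e\xi\,d\rho=-2\int f\,d\rho .
\]
Let $\mu$ be given by \eqref{eq:test} for $\rho$, $e$ and $\eta\xi$. By \eqref{eq:young} and Taylor's formula,
\begin{align*}
A_\eta(\mu)&\le(1+\eps)\eta^2\int f\,d\rho+\eta\int g\,d\rho-2\eta^2\int f\,d\rho+Cq^4|\eta|^3+o(c^2/\chi)\\
&=-(1+o(1))(c|\eta|+\chi\eta^2)+o(c^2/\chi).
\end{align*}
This gives the inequality $\ge$ in \eqref{eq:scaling}.
\end{proof}

\subsection{Two tori}
We turn to {\bf(G3)}, whose Hamiltonian is
\[
H(x,P)=\frac{|P_\theta|^2}{2(1+5b)}+\omega\cdot P_\theta+\frac12P_y^2-\frac12(b')^2 .
\]
Let $\Sigma_0=\{y=0\}$ and $\Sigma_1=\{y=\frac12\}$, so that $b=j$ on $\Sigma_j$ and $\{b'=0\}=\Sigma_0\cup\Sigma_1$. We lift a measure on $\T^2\times\R^2$ to $\Sigma_j$ by fixing $y$ and setting $v_y=0$. The action of the lift for $L+\eta h$ is $A_\eta$ on $\Sigma_0$ and $6A_{\eta/3}$ on $\Sigma_1$. Accordingly, we put
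\[
\Gamma_0(\eta)=\Gamma(\eta),\qquad\Gamma_1(\eta)=6\,\Gamma(\eta/3),\qquad\Gamma_*=\max\{\Gamma_0,\Gamma_1\}.
\]

\begin{lemma}\label{lem:sub}
Let $\kappa\in(-1,1)$. For small $|\eta|$ there are Lipschitz functions $U_\eta$, converging uniformly to $\kappa b$ as $\eta\to0$, such that almost everywhere
\[
H(x,DU_\eta)-\eta h\le(1-b)\Gamma_0(\eta)+b\,\Gamma_1(\eta)-\frac{1-\kappa^2}4(b')^2 .
\]
\end{lemma}

\begin{proof}
Let $\varphi_0$ solve \eqref{eq:cell}, and let $\varphi_1/6$ solve \eqref{eq:cell} with $\eta/3$ in place of $\eta$. Then, almost everywhere,
\[
\frac{|D\varphi_j|^2}{2(1+5j)}+\partial_\omega\varphi_j-(1+j)\eta g=\Gamma_j(\eta),\qquad j=0,1.
\]
Set $U_\eta=(1-b)\varphi_0+b\varphi_1+\kappa b$. The function $(P,M)\mapsto|P|^2/M$ is jointly convex for $M>0$, and $1+5b=(1-b)+6b$. Hence
\[
H(x,DU_\eta)-\eta h\le(1-b)\Gamma_0+b\,\Gamma_1-\tfrac12(b')^2\big(1-(\varphi_1-\varphi_0+\kappa)^2\big).
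\]
By Lemma \ref{lem:soft}, $\varphi_0$ and $\varphi_1$ tend to $0$ uniformly, which gives the result.
\end{proof}

\begin{proposition}\label{prop:split}
For small $|\eta|$ the critical value of $L+\eta h$ is $\Gamma_*(\eta)$. Its Mather measures are the convex combinations $(1-s)\mu_0+s\mu_1$ in which $\mu_j$ is the lift to $\Sigma_j$ of a minimizer of $A_{\eta/3^j}$, and $\mu_j$ has weight zero if $\Gamma_j(\eta)<\Gamma_*(\eta)$. Moreover, $-\int h\,d\mu_j\in\partial\Gamma_j(\eta)$.
\end{proposition}

\begin{proof}
Take $\kappa=0$ in Lemma \ref{lem:sub} and mollify $U_\eta$. By Jensen's inequality, the mollified function $U$ satisfies the same estimate everywhere, up to an arbitrarily small error. Integrating $L\ge v\cdot DU-H(x,DU)$ against a closed measure $\mu$, we obtain
\[
\int(L+\eta h)\,d\mu\ge-\Gamma_*(\eta)+\frac14\int(b')^2d\mu .
\]
The measures in the statement have action $-\Gamma_*(\eta)$. So they are Mather measures, and every Mather measure $\mu$ lies over $\Sigma_0\cup\Sigma_1$.

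Test closedness with $\psi(\theta)$ times a cutoff in $y$. This shows that the $(\theta,v_\theta)$-marginal of the normalized restriction of $\mu$ to $\Sigma_j$ is closed. That restriction therefore has action at least $-\Gamma_j(\eta)$, with equality only if $v_y=0$ and the marginal is a minimizer. This gives the stated form of $\mu$. The last assertion follows from \eqref{eq:basic}.
\end{proof}

Let $\nu_j$ be the lift of $\nu$ to $\Sigma_j$. For $s\in[0,1]$ and $\ell\in[-1,1]$ define
\[
\nu_s=(1-s)\nu_0+s\nu_1,\qquad u_\ell=\min\{b,\ \ell+1-b\}.
\]
Thus $u_\ell=0$ on $\Sigma_0$, $u_\ell=\ell$ on $\Sigma_1$, and $u_{\pm1}=\pm b$. In both games $L\ge0$, and $\nu$ or $\nu_0$ has zero action for $L+\eta h$. So, for every $\eta\in\R$,
\begin{equation}\label{eq:sign}
\eta\int h\,d\mu\le0\qquad\text{for each Mather measure $\mu$ of $L+\eta h$.}
\end{equation}

\begin{proposition}\label{prop:MFG}
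For {\bf(G2)} the only solution of \eqref{eq:MFG} is $(0,0,\nu)$. For {\bf(G3)} the solutions are the triples $(0,u_\ell,\nu_s)$ with $\ell\in[-1,1]$ and $s\in[0,1]$.
\end{proposition}

\begin{proof}
Given a solution, let $r=\int h\,d\mu$. By \eqref{eq:sign} we have $r\Phi(r)\le0$, so $r=0$ and the coupling vanishes. Conversely, $h$ has zero mean for $\nu$ and for every $\nu_s$. In view of Lemma \ref{lem:soft} and Proposition \ref{prop:split}, it remains to solve $H(x,Du)=0$, $u(0)=0$ for {\bf(G3)}.

Each $u_\ell$ is a minimum of two classical solutions, hence a solution. Let $u$ be any solution. By {\bf(W2)}, $Du=0$ on $\M=\Sigma_0\cup\Sigma_1$. So $u=0$ on $\Sigma_0$ and $u$ equals a constant $\ell$ on $\Sigma_1$. Averaging the equation in $\theta$ gives $|\partial_y\int u\,d\theta|\le|b'|$, whence $|\ell|\le1$. By {\bf(W3)}, $u=u_\ell$.
\end{proof}

\begin{lemma}\label{lem:values}
Let $\eta\to0$ along a sequence, and consider the viscosity solutions of $H(x,Du)-\eta h=\Gamma_*(\eta)$ with $u(0)=0$.
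\begin{itemize}
\item[($i$)] If $\Gamma_0(\eta)>\Gamma_1(\eta)$ along the sequence, they converge uniformly to $b$. If $\Gamma_0(\eta)<\Gamma_1(\eta)$, they converge uniformly to $-b$.
\item[($ii$)] If $\Gamma_0(\eta)=\Gamma_1(\eta)$ along the sequence, each $u_\ell$ is a uniform limit of such solutions.
\end{itemize}
\end{lemma}

\begin{proof}
The solutions are equi-Lipschitz, and by stability each limit point is some $u_\ell$. Let $\kappa\in(-1,1)$, and let $U_\eta$ be the subsolution given by Lemma \ref{lem:sub}.

If $\Gamma_0>\Gamma_1$, the projected Mather set lies in $\Sigma_0$. Applying {\bf(W3)} and passing to the limit, we find that $u_\ell-\kappa b$ attains its minimum on $\Sigma_0$. Hence $\ell\ge\kappa$, and since $\kappa$ is arbitrary, $\ell=1$. If $\Gamma_0<\Gamma_1$, the minimum is attained on $\Sigma_1$, so $\ell\le\kappa$ and $\ell=-1$.

If $\Gamma_0=\Gamma_1$, pick points $x_j\in\Sigma_j$ of the projected Mather set. Let $W_j$ be the largest subsolution vanishing at $x_j$. It is a solution by {\bf(W4)}, and $W_j\ge U_\eta-U_\eta(x_j)$. A limit point of $W_j$ solves $H(x,Du)=0$, vanishes on $\Sigma_j$, and is at least $\kappa(b-j)$ for every $\kappa\in(-1,1)$. This forces $W_0\to b$ and $W_1\to1-b$. So the solutions $\min\{W_0,\ell+W_1\}$, normalized at $0$, converge to $u_\ell$.
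\end{proof}

\section{Limit of Nash equilibria}\label{sec:limit}

Let $(\mu^i)_{i=1}^N$ be a Nash equilibrium of either game. Set $r_i=\int h\,d\mu^i$, let $s_i$ be the mass of $\mu^i$ over $\Sigma_1$, and let $\overline r$ and $\overline s$ be their averages over the players. For {\bf(G2)} we agree that $s_i=0$ and $\Gamma_*=\Gamma_0=\Gamma$.

Since $\Phi$ is quadratic and the players are independent, $V^i=\eta_ih$ with
\begin{equation}\label{eq:eta}
\eta_i=\Phi\Big(\overline r+\frac{\overline r-r_i}n\Big)+\frac1{8n^2}\sum_{l\ne i}\Big(\int h^2d\mu^l-r_l^2\Big).
\end{equation}

\begin{lemma}\label{lem:apriori}
Every Nash equilibrium satisfies
\begin{equation}\label{eq:apriori}
|\eta_i|\le\frac{14}n,\qquad|\overline r|\le\frac{14}n,\qquad|\eta_i-\eta_l|\le\frac{3(|r_i|+|r_l|)}{2n}+\frac1{n^2}.
\end{equation}
As $N\to\infty$, uniformly over players and equilibria, $r_i\to0$ and
\begin{equation}\label{eq:balance}
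\eta_i=\overline r+\frac{\sigma^2(1+3\overline s)}{8n}+o\Big(\frac1n\Big).
\end{equation}
\end{lemma}

\begin{proof}
We use $|h|\le2$ and $\frac12\le\Phi'\le\frac32$. Formula \eqref{eq:eta} gives the third bound in \eqref{eq:apriori}, and also $|\eta_i-\Phi(\overline r)|\le7/n$. If $\Phi(\overline r)>7/n$, then all the $\eta_i$ are positive. By \eqref{eq:sign} this implies $\overline r\le0$, a contradiction. The case $\Phi(\overline r)<-7/n$ is excluded in the same way. The first two bounds follow.

In particular $\eta_i\to0$. By Lemma \ref{lem:soft} and Proposition \ref{prop:split}, we have uniformly $r_i\to0$ and $\int h^2d\mu^i=\sigma^2(1+3s_i)+o(1)$. Inserting this in \eqref{eq:eta} gives \eqref{eq:balance}.
\end{proof}

Under {\bf(R)} we thin out the sequence \eqref{eq:res} so that $1/\chi_q\to\iota\in[0,32]$. By \eqref{eq:scaling}, the convex functions $G^q_j(\tau)=\chi_qc_q^{-2}\,\Gamma_j(c_q\tau/\chi_q)$ converge locally uniformly to
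\[
G_0(\tau)=|\tau|+\tau^2,\qquad G_1(\tau)=2|\tau|+\tfrac23\tau^2 .
\]
We now tune the number of players to the resonance.

\begin{lemma}\label{lem:scale}
Assume {\bf(R)} and fix $z>1$. For each $q$ take any Nash equilibrium with
\[
N=N_q(z):=1+\Big\lfloor\frac{\sigma^2}{8zc_q}\Big\rfloor
\]
players, and put $\tau_i=\chi_q\eta_i/c_q$. Then, along a subsequence, $\overline s\to s$ and $\max_i|\tau_i-\tau|\to0$, where $s\in[0,1]$, $\tau>0$ and
\begin{equation}\label{eq:limit}
z(1+3s)=\iota\tau+(1-s)G_0'(\tau)+s\,G_1'(\tau).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:apriori} there is $K$ such that $|\eta_i|\le Kc_q$ and $|\overline r|\le Kc_q$. By \eqref{eq:scaling}, $\Gamma_*(\pm2Kc_q)\le Cq^2c_q^2$. The function $\Gamma_*$ is convex and nonnegative, and $-r_i\in\partial\Gamma_*(\eta_i)$. Hence $|r_i|\le Cq^2c_q$. The third bound in \eqref{eq:apriori} then gives
\[
\max_{i,l}|\tau_i-\tau_l|\le Cq^4c_q\to0 .
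\]

Next, the $\tau_i$ are bounded. Suppose that they tend to $+\infty$ along a subsequence. The number $-r_i/c_q$ is a subgradient at $\tau_i$ of $\tau\mapsto\chi_qc_q^{-2}\Gamma_*(c_q\tau/\chi_q)$, a convex function which vanishes at $0$ and dominates $G_0^q$. So, for large $q$ and all $i$,
\[
-r_i/c_q\ge G_0^q(K)/K\to1+K,
\]
which contradicts $|\overline r|\le Kc_q$. The limit $-\infty$ is excluded likewise. We may thus assume that $\overline s\to s$ and $\max_i|\tau_i-\tau|\to0$ for some $\tau\in\R$.

By Proposition \ref{prop:split}, or by \eqref{eq:basic} for {\bf(G2)},
\[
-r_i/c_q\in(1-s_i)\,\partial G_0^q(\tau_i)+s_i\,\partial G^q_1(\tau_i).
\]
Since $G_j^q\to G_j$ locally uniformly, for large $q$ all the sets $\partial G^q_j(\tau_i)$ lie in any given neighbourhood of the interval $\partial G_j(\tau)$. We average over $i$ and use \eqref{eq:balance} divided by $c_q$. As $\eta_i/c_q\to\iota\tau$ and $\sigma^2/(8nc_q)\to z$, we get
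\[
z(1+3s)-\iota\tau\in(1-s)\,\partial G_0(\tau)+s\,\partial G_1(\tau).
\]
If $\tau\le0$, the elements of the right-hand side are at most $1+s$, which is impossible for $z>1$. Hence $\tau>0$ and \eqref{eq:limit} holds.
\end{proof}

\begin{theorem}\label{thm:main}
Consider the game {\bf(G3)}, with $\alpha\in(0,1)$ irrational and $(a_j)$ satisfying {\bf(A)}. For each $N$ choose any Nash equilibrium in mixed strategies, and let $\overline\mu^N$ be its average.
\begin{itemize}
\item[($i$)] If {\bf(D)} holds, then $\overline\mu^N\to\nu_0$. If the equilibria are symmetric, then also $\lambda^N\to0$ and $u^N\to b$ uniformly, for every choice of value functions.
\item[($ii$)] If {\bf(R)} holds, then the set of limit points of $(\overline\mu^N)$ is $\{\nu_s:0\le s\le1\}$.
\item[($iii$)] If {\bf(R)} holds and the equilibria are symmetric, then no choice of value functions $u^N$ converges. Moreover, every solution of \eqref{eq:MFG} is the limit of $(\lambda^N,u^N,\overline\mu^N)$ along a subsequence, for suitable value functions $u^N$.
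\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:apriori}, Lemma \ref{lem:soft} and Proposition \ref{prop:split}, we have $\overline\mu^N-\nu_{\overline s}\to0$. For symmetric equilibria, $\lambda^N=-\Gamma_*(\eta_1)\to0$. So we only need to study $\overline s$ and $u^N$.

($i$) By Proposition \ref{prop:D}, $\Gamma_0(\eta)\sim\chi\eta^2$ and $\Gamma_1(\eta)\sim\frac23\chi\eta^2$. Hence $\Gamma_0(\eta)>\Gamma_1(\eta)$ for small $\eta\neq0$, and by convexity $|r_i|\le C|\eta_i|$. Suppose that for infinitely many $N$ some $\eta_l$ vanishes. For these $N$, Lemma \ref{lem:apriori} gives $\max_i|\eta_i|=o(1/n)$, and then $\overline r=o(1/n)$. This contradicts \eqref{eq:balance}. So for large $N$ we have $\Gamma_0(\eta_i)>\Gamma_1(\eta_i)$ for all $i$, and $\overline s=0$. The convergence of $u^N$ follows from Lemma \ref{lem:values}.

($ii$) Fix $z>1$ and take the subsequence given by Lemma \ref{lem:scale}. For $\tau>0$ we have $G_1(\tau)-G_0(\tau)=\tau(1-\tau/3)$. Also $G_0'(3)=7$ and $G_1'(3)=6$. Define
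\[
Z(s)=\frac{7+3\iota-s}{1+3s},\qquad s\in[0,1].
\]
This function is strictly decreasing, and $Z(1)\ge\frac32$. There are three cases in \eqref{eq:limit}.
\begin{itemize}
\item[(a)] $\tau<3$. Then eventually $\Gamma_1(\eta_i)>\Gamma_0(\eta_i)$ for all $i$. So $s=1$ and $4z=2+(\iota+\frac43)\tau$, which gives $z<Z(1)$.
\item[(b)] $\tau=3$. Then $z=Z(s)$.
\item[(c)] $\tau>3$. Then eventually $\Gamma_0(\eta_i)>\Gamma_1(\eta_i)$ for all $i$. So $s=0$ and $z=1+(\iota+2)\tau$, which gives $z>Z(0)$.
\end{itemize}
Given $s_*\in[0,1]$, choose $z=Z(s_*)$. Only (b) is possible, and it gives $s=s_*$. Thus $\nu_{s_*}$ is a limit point.

($iii$) The choice $z=\frac54$ forces (a), and the choice $z=Z(0)+1$ forces (c). By Lemma \ref{lem:values}($i$), any sequence of value functions has both $-b$ and $b$ as limit points.

Now let $0<s_*<1$ and $\ell\in[-1,1]$. Along the subsequence found in ($ii$), the common strategy eventually charges both tori, so $\Gamma_0(\eta_1)=\Gamma_1(\eta_1)$. By Lemma \ref{lem:values}($ii$), the value functions can be chosen to converge to $u_\ell$ along it. The cases $s_*=0$ and $s_*=1$ follow by a diagonal argument. By Proposition \ref{prop:MFG}, this covers all solutions of \eqref{eq:MFG}.
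\end{proof}

\begin{corollary}\label{cor:threshold}
Let $a_j=2^{-j}$. If $\beta(\alpha)<(1+\alpha)\log2$, the conclusion of Theorem \ref{thm:main}($i$) holds. If $\beta(\alpha)>(1+\alpha)\log2$, the conclusions of ($ii$) and ($iii$) hold.
\end{corollary}

\begin{proof}
The pairs with $|q\alpha-p|\ge\frac12$ affect neither {\bf(D)} nor {\bf(R)}. For each $q$ at most one other $p$ remains, and exactly one if $q$ is large. For this $p$ we have $|q\alpha-p|=\|q\alpha\|$, and $a_{p+q}$ is within a factor $\sqrt2$ of $2^{-(1+\alpha)q}$. So the first inequality implies {\bf(D)} and the second implies {\bf(R)}.
\end{proof}

For instance, every Diophantine $\alpha$ has $\beta(\alpha)=0$ and gives convergence. If $q_1=2$ and $q_{j+1}=8^{q_j}$, then $\alpha=\sum_j1/q_j$ has $\beta(\alpha)\ge\log8$ and gives divergence.

\section{Rate of convergence}\label{sec:rate}

For {\bf(G2)} the system \eqref{eq:MFG} has a unique solution, and by Lemmas \ref{lem:soft} and \ref{lem:apriori} all Nash equilibria converge to it. We measure the error by
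\[
E_N=d_1(\pi_1\sharp\overline\mu^N,\,d\theta).
\]

\begin{theorem}\label{thm:rate}
Consider the game {\bf(G2)}.
\begin{itemize}
\item[($i$)] Let $a_j=2^{-j}$. For every irrational $\alpha\in(0,1)$ there is $C$ such that all symmetric equilibria satisfy $E_N\le C/\log N$.
\item[($ii$)] Let $a_j=2^{-j}$ and assume {\bf(R)}. Then every sequence of equilibria satisfies
\[
\limsup_{N\to\infty}E_N\log N\ge\frac{\log2}{2\pi}.
\]
\item[($iii$)] For every positive sequence $\delta_N\to0$ there are $(a_j)$ satisfying {\bf(A)} and an irrational $\alpha$ such that every sequence of equilibria satisfies $\limsup_NE_N/\delta_N=\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
We start with the lower bounds. Assume {\bf(R)} and apply Lemma \ref{lem:scale} with $z=2$. Each $\mu^i$ minimizes $A_{\eta_i}$, and $\tau_i\to\tau>0$. Comparing \eqref{eq:lower} with \eqref{eq:scaling}, we find $\int\cos(2\pi k_q\cdot\theta)\,d\mu^i\to-1$, uniformly in $i$. This test function has zero mean and Lipschitz constant at most $2\pi(p+q)$. Hence, along a subsequence,
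\begin{equation}\label{eq:slow}
E_N\ge\frac{1-o(1)}{2\pi(p+q)}\qquad\text{for }N=1+\Big\lfloor\frac{\sigma^2}{16\,a_{p+q}}\Big\rfloor\ge\frac1{512\,a_{p+q}} .
\end{equation}
If $a_j=2^{-j}$, then $\log N=(p+q)\log2+O(1)$, which proves ($ii$). For ($iii$), choose $a_j$ inductively for $j\ge3$, so small that {\bf(A)} holds and $\delta_N\le j^{-2}$ whenever $N\ge1/(512a_j)$. Then choose an irrational $\alpha$ satisfying {\bf(R)} and use \eqref{eq:slow}.

We now prove ($i$). Let $n$ be large and put $K=\lfloor\frac13\log_2n\rfloor$. Write $\mu$, $\eta$ and $r$ for the common strategy and its parameters. We claim that
\begin{equation}\label{eq:claim}
|\eta|\le(k\cdot\omega)^2\qquad\text{for }0<|k|_1\le K .
\end{equation}
If $k_1k_2\ge0$, then $|k\cdot\omega|\ge\alpha$ and \eqref{eq:apriori} suffices. Otherwise we may assume $k=(q,-p)$ with $p,q\ge1$, and $\eta\ne0$. Put $a=2^{-p-q}$, so that $a^2\ge n^{-2/3}$. For $t\in\R$, apply \eqref{eq:test} to $d\theta$, $\omega$ and
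\[
\xi=\frac{t\,k\sin(2\pi k\cdot\theta)}{2\pi|k|^2}.
\]
Since $\operatorname{div}\xi=t\cos(2\pi k\cdot\theta)$, Taylor's formula gives
\[
-\Gamma(\eta)\le\tfrac14t^2(k\cdot\omega)^2-\tfrac12\eta at+C|\eta|t^2 .
\]
We optimize in $t$. By \eqref{eq:basic} and \eqref{eq:apriori} we have $\Gamma(\eta)\le|\eta r|\le14|\eta|/n$, and so
\[
|\eta|a^2\le\frac{C'}n\big((k\cdot\omega)^2+|\eta|\big),
\]
with $C'$ independent of $k$ and $n$. For large $n$ we have $a^2\ge2C'/n$, and \eqref{eq:claim} follows.

By \eqref{eq:basic}, \eqref{eq:fourier} and \eqref{eq:claim}, the measure $m=\pi_1\sharp\mu$ satisfies $|\widehat m(k)|\le|k|\sqrt{28/n}$ for $0<|k|_1\le K$. By Jackson's theorem, a $1$-Lipschitz function vanishing at $0$ is uniformly within $C/K$ of a trigonometric polynomial with frequencies $|k|_1\le K$. The coefficients of this polynomial are bounded by an absolute constant. Therefore $E_N\le C/K+CK^3n^{-1/2}\le C/\log N$.
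\end{proof}

\section{Future direction}\label{sec:future}

For $a_j=2^{-j}$, conditions {\bf(D)} and {\bf(R)} leave out only some of the frequencies with $\beta(\alpha)=(1+\alpha)\log2$. We have not determined what happens for these.

Our divergent example uses three dimensions in order to hold two disjoint quasi-periodic tori. We do not know whether all sequences of equilibria can diverge on $\T^2$, for an analytic Lagrangian and a coupling of the form \eqref{eq:poly} below. It would also be interesting to know whether, in finite-dimensional analytic families of such games, a convergent sequence of equilibria exists for almost every parameter, as it does here.

\appendix
\section{Reversible Lagrangians}

We show that neither divergence nor slow convergence can be forced when the Mather measures are at rest. The argument is the one introduced by Bewley and Kohlberg \cite{BK} for discounted stochastic games. We use three properties of the o-minimal structure $\R_{\rm an}$, for which see \cite{DM}. A definable subset of $\R$ is a finite union of points and intervals. A definable family of nonempty sets has a definable selection. A bounded definable function of $\eps>0$ has a limit at $0$, and approaches it at rate $O(\eps^\gamma)$ for some $\gamma>0$.

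\begin{proposition}\label{prop:rev}
Let $L$ be a real-analytic Tonelli Lagrangian with $L(x,-v)=L(x,v)$, and let
\begin{equation}\label{eq:poly}
F(x,m)=\sum_{l=1}^kf_l(x)\,Q_l\Big(\int f_1\,dm,\dots,\int f_k\,dm\Big),
\end{equation}
with $f_l$ real-analytic and $Q_l$ polynomial. Then there are symmetric equilibria $\overline\mu^N$, a solution $(\lambda,u,\mu)$ of \eqref{eq:MFG} and $\gamma>0$ such that $d_1(\pi_1\sharp\overline\mu^N,\pi_1\sharp\mu)=O(N^{-\gamma})$.
\end{proposition}

\begin{proof}
We have $L(x,v)>L(x,0)$ for $v\neq0$. So the Mather measures of $L+V$ are the measures $m\otimes\delta_0$ with $m$ carried by the minimum points of $L(\cdot,0)+V$.

Let $\Psi:\T^d\to\R^J$ list the monomials in $f_1,\dots,f_k$ of degree at most $\max_l\deg Q_l$. Expand the moments of an empirical mean of $n$ independent samples of $m$. This shows that, when all players use $m$, the potential is $V(x,1/n,\int\Psi\,dm)$, where $V$ is analytic in $x$ and polynomial in its other arguments, and $V(x,0,\int\Psi\,dm)=F(x,m)$.

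For $\eps\in[0,1]$, let $X_\eps$ be the set of probability vectors $(t_0,\dots,t_J)$ and points $x_0,\dots,x_J\in[0,1]^d$ such that each $x_j$ minimizes
\[
L(\cdot,0)+V\Big(\cdot,\eps,\sum_lt_l\Psi(x_l)\Big).
\]
This family is definable and has closed graph. Symmetric equilibria exist, so Carath\'eodory's theorem gives $X_{1/n}\ne\emptyset$ for every $n$. Hence $X_\eps\neq\emptyset$ for all small $\eps>0$. A definable selection converges to a point of $X_0$ at rate $O(\eps^\gamma)$. The measures $\sum_jt_j\delta_{(x_j,0)}$ at $\eps=1/n$, and their limit, have the required properties.
\end{proof}

\end{document}
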